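\documentclass[aps,10pt,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{apptools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\AtAppendix{\counterwithin{lemma}{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A White-versus-Coloured Dichotomy for Gaussian Circuit Seeds\\ with Diagonal Entanglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Circuits that alternate random $X$ rotations with diagonal entangling layers have been proposed as quantum seeds for generative models. We determine when their local expectation values can give an exponential quantum advantage, for angles that form a centred stationary Gaussian field with summable covariance. If the angles are independent, a classical algorithm estimates these values in quasi-polynomial time, on average over the angles. It works for all diagonal layers, every polynomial depth and every polynomially bounded variance, however small. For every other covariance there are constant-depth circuits, with specially chosen diagonal layers, for which sampling a single feature takes $2^{\Omega(n/\log n)}$ classical queries, or is as hard as factoring when the layers are given explicitly. For three layers with correlation $r$ between consecutive angles, the crossover lies at $|r|=n^{-1/2}$, up to polylogarithmic factors.
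\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background and Motivation}

A randomly parametrised quantum circuit is useful for learning only if its expectation values vary detectably and are hard to compute classically. These demands tend to conflict \cite{cerezo}. Hirviniemi, Basheer and Cope \cite{hbc} proposed a family intended to meet both. Following the Gaussian initialisation of \cite{zhang}, it alternates $X$ rotations by independent Gaussian angles with entangling layers, and its local expectation values seed a classical generative model.

They proved that these features do not concentrate when the depth $L$ and angle variance $\tau^2$ are in the regime $\tau^2L=O(\log n)$. Their proof allows any entangling layers that are diagonal in the $Z$ basis. For hardness they gave evidence about one choice, random CZ layers. As ways forward they suggested non-Clifford or many-body diagonal layers, and correlated angles. They also asked whether the distribution of the features could be reproduced classically, even if the individual values could not.

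We show that these two ways forward have very different prospects. With independent centred Gaussian angles of a common variance, no choice of diagonal layers gives an exponential advantage. Local features can then be estimated classically in quasi-polynomial time, on average over the angles, at any polynomial depth. In contrast, any stationary, summable correlation between the angles permits an exponential advantage for suitable diagonal layers. This holds at constant depth, without concentration, and for the weaker task of sampling a feature. The separation is unconditional in query complexity, and rests on the hardness of factoring for explicit circuits.

The closest earlier algorithms use Pauli propagation. Angrisani et al.\ \cite{angrisani} treat noiseless circuits of any depth, provided each layer is locally scrambling. Rotations about a single axis do not have this property. Lerch et al.\ \cite{lerch} analyse the truncation of terms with many sine factors \cite{begusic}. Their purely classical guarantee is for Clifford circuits with $m$ rotations of width $O(1/\sqrt m)$, and for general fixed gates they use data from a quantum device. Neither result covers the present family, where one diagonal layer can turn a Pauli string into exponentially many. An expansion in regions of off-diagonal terms is developed for random circuits in \cite{suchsland}. On the hardness side, diagonal control is known to be universal in the presence of a fixed, known transverse field \cite{barch}. Here the field has mean zero, the gates cannot depend on its values, and it may be almost white.

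Our proofs borrow several ideas: the orthogonality of Pauli paths \cite{aharonov,fontana}, Monte Carlo estimation of matrix elements \cite{vdn}, the biased Fourier basis \cite{odonnell}, the recovery of a memory kernel from short-time propagators \cite{cerrillo}, and the spin echo \cite{hahn}. The intuition that operators of high weight rarely matter again also underlies \cite{backflow}.

Section \ref{sec:model} defines the circuits and the classical tasks. Section \ref{sec:white} presents the algorithm, Section \ref{sec:colour} the hardness results, and Section \ref{sec:concl} the limitations and open questions. Complete proofs are in the appendices.

\section{Model Structure}\label{sec:model}
\subsection{The Generative Circuit}

On $n\ge2$ qubits we consider
\begin{equation}\label{eq:circuit}
U(\gamma)=R_LD_{L-1}R_{L-1}\cdots D_1R_1,\qquad R_t=\bigotimes_{j=1}^nR_X(\gamma_{t,j}),\qquad R_X(\gamma)=e^{-i\gamma X/2}.
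\end{equation}
The \emph{entanglers} $D_t$ are diagonal unitaries that do not depend on the angles. A \emph{feature} is
\[
f(\gamma)=\bra{0^n}U(\gamma)^\dagger OU(\gamma)\ket{0^n},
\]
where $O$ is Hermitian, has operator norm at most one, and acts on $O(\log n)$ qubits. This includes the model of \cite{hbc}. Its final $Y$ rotations and its shallow trainable circuit can be absorbed into $O$, and randomly drawn entanglers are handled by conditioning on them.

\subsection{The Angles and the Classical Tasks}

The angles are a window of a centred stationary Gaussian field on $\mathbb{Z}^2$, with covariance
\[
c(t,j)=\E[\gamma_{0,0}\gamma_{t,j}],\qquad c(0,0)=\tau^2>0,\qquad \|c\|_1=\sum_{t,j}|c(t,j)|<\infty .
\]
They are \emph{white} if $c$ vanishes away from the origin, which is the independent case of \cite{hbc}. Otherwise they are \emph{coloured}.

A classical algorithm accesses the entanglers through \emph{queries}. A query $(t,z)$ returns the phase $\bra{z}D_t\ket{z}$. For a layer made of polynomially many few-body diagonal gates, a query takes polynomial time. Running times count queries and arithmetic operations.

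\begin{definition}
A randomised algorithm \emph{estimates} $f$ to accuracy $\varepsilon$ if, given $\gamma$, it outputs $\hat f$ with $\E|\hat f-f(\gamma)|^2\le\varepsilon^2$. The expectation is over the angles and the algorithm's coins. It \emph{samples} $f$ to accuracy $\varepsilon$ if the law of its output is within Wasserstein-1 distance $\varepsilon$ of the law of $f(\gamma)$.
\end{definition}

An estimator gives a sampler, by drawing $\gamma$ first. We prove upper bounds for estimation and lower bounds for sampling. A quantum computer does both with $O(\varepsilon^{-2})$ runs of the circuit.

\section{Classical Simulation with White Angles}\label{sec:white}

\begin{theorem}\label{th:white}
Let the angles be white, let $0<\varepsilon<1$, and put $\Lambda=1+\ln\big(nL(1+\tau)/\varepsilon\big)$. There is a classical algorithm that, for all diagonal entanglers, estimates any feature to accuracy $\varepsilon$ in time $\exp(O(\Lambda^6))$.
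\end{theorem}

The proof is in Appendix \ref{app:white}. It works in the Heisenberg picture and splits an operator into \emph{blocks}, according to the set of qubits that it flips. Entanglers act within each block, and only the sine terms of the rotations move weight between blocks. There are three steps.

First, at any depth only quasi-polynomially many blocks have a noticeable overlap with the state. These blocks may flip many qubits, so the algorithm has to find them as it runs.

Second, a term with many $Y$ and $Z$ factors keeps changing block. If it stays in this condition for about $\tau^{-2}$ layers, it spreads too thinly to matter. Such terms cannot simply be dropped when $\tau$ is small, since the next entangler may undo them.

Third, we sum the shorter excursions without storing them. The amplitude for leaving the simple operators and returning obeys a renewal equation. Its input consists of short-time matrix elements between simple operators, and these can be estimated by sampling.

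\section{Quantum Advantage with Correlated Angles}\label{sec:colour}
\subsection{Every Coloured Covariance Suffices}

\begin{theorem}\label{th:colour}
For every coloured covariance $c$ there are constants $L$ and $\varepsilon>0$ such that the following hold for a single-qubit $Z$ feature.
\begin{enumerate}
\item[(a)] A classical algorithm that samples the feature to accuracy $\varepsilon$ for all diagonal entanglers needs $2^{\Omega(n/\log n)}$ queries.
\item[(b)] Suppose a classical algorithm does so whenever the entanglers have phases in $\{\pm1,\pm i\}$ computed by given Boolean circuits, in time $T(s)$ on inputs of size at most $s$. Then $b$-bit products of two distinct odd primes can be factored in randomised time $\poly(b)\,T(\poly(b))$.
\end{enumerate}
Both statements remain true for instances in which $\mathrm{Var}_\gamma f$ is at least a positive constant.
\end{theorem}

Thus, among centred stationary Gaussian fields with summable covariance, the family has quasi-polynomial classical query complexity exactly when the field is white.

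The idea is a weak echo. A $Z$ gate between two rotations turns the total angle $\gamma_1+\gamma_2$ into $\gamma_2-\gamma_1$. For independent angles these have the same law. Any correlation makes their flip probabilities differ, so a large group of qubits reveals whether $Z$ was applied to all of them. This amounts to measuring the group's parity in the Hadamard basis, which is enough for Fourier sampling. Appendix \ref{app:colour} gives the proof, together with that of the following quantitative form.

\begin{corollary}\label{cor:threshold}
Fix $\tau>0$ and $L=3$. Let different qubits have independent angles, and let consecutive angles on one qubit have correlation coefficient $r=r(n)$, with $|r|\le1/4$ and no other correlations. For a small enough constant $\varepsilon$, the classical query complexity $Q$ of estimating or sampling features satisfies
\[
\Omega\!\left(\frac{nr^2}{\log n}\right)-O(1)\;\le\;\log (1+Q)\;\le\;O\big((nr^2+\log n)^6\big).
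\]
In particular, $Q$ is quasi-polynomial if and only if $|r|\le\mathrm{polylog}(n)/\sqrt n$.
\end{corollary}

\subsection{Few-Body Entanglers}

The entanglers in Theorem \ref{th:colour} act on many qubits at once. If we may choose the correlations, which are then no longer stationary, three-body gates are enough.

\begin{theorem}\label{th:twice}
Fix $\tau>0$. From a circuit $C$ of size $s$ over $\{H,Z,\mathrm{CCZ}\}$, with all-zero input, one can compute in time $\poly(s)$ a circuit \eqref{eq:circuit} with the following properties. Its entanglers are products of $Z$, $\mathrm{CZ}$ and $\mathrm{CCZ}$ gates. Its angles come from independent $\mathcal N(0,\tau^2)$ variables, each used at most twice and on one qubit only. One of its single-qubit $Z$ features satisfies $\E|f(\gamma)-\langle Z_1\rangle_C|\le2^{-s}$.
\end{theorem}

This gate set is universal \cite{shi}, so estimating such features is PromiseBQP-hard. If every angle is redrawn independently, Theorem \ref{th:white} applies to the very same entanglers. The proof is in Appendix \ref{app:twice}.

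\section{Conclusions and further directions}\label{sec:concl}

For the independent Gaussian seeds of \cite{hbc}, richer diagonal gates, greater polynomial depth and smaller angles cannot produce an exponential advantage in local features. Correlated angles can, and for general diagonal layers a very weak correlation is enough.

The results have limits. Theorem \ref{th:white} is quasi-polynomial, with an exponent we have not optimised, so it does not meet the polynomial-time benchmark set in \cite{hbc}. It also assumes that all qubits share one variance. The hard entanglers are designed, and we make no claim about random CZ layers with coloured angles. Our lower bounds concern algorithms that receive the circuit but no quantum-generated training data.

It would be interesting to know how much correlation two-body entanglers need, and whether the dichotomy survives device noise.

\appendix

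\section{The Classical Algorithm}\label{app:white}

This appendix proves Theorem \ref{th:white}. We begin with two reductions, each of which changes $\Lambda$ by a constant factor.

The observable is a sum of $\poly(n)$ Pauli strings with coefficients of modulus at most one. We may therefore take $O$ to be a Pauli string of weight $O(\log n)$.

We may also assume $\tau^2\le1/1200$. Otherwise, split each layer into $\lceil1200\tau^2\rceil$ layers with trivial entanglers between them. Draw the new angles as independent Gaussians of equal variance, conditioned to sum to the given ones. The feature is unchanged and the new angles are white.

\subsection{Blocks and Norms}

Put
\[
a=\E\cos\gamma=e^{-\tau^2/2},\qquad h=1-a^2,\qquad p=\E\sin^2\gamma=h-h^2/2,\qquad \mu_t=a^t,\qquad s_t^2=1-\mu_t^2 .
\]
Then $h\le1/1200$ and $\mathrm{Var}(\cos\gamma)=h^2/2$. Since $\mu_t^{-2}\ge1+ht$, we have for $t\ge1$
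\begin{equation}\label{eq:s}
ht\,\mu_t^2\le s_t^2,\qquad s_t^{-2}\le1+\frac1{ht}.
\end{equation}

For $x\in\{0,1\}^n$, the \emph{block} $A^x$ of an operator $A$ keeps only the entries $\bra{z}A\ket{z\oplus x}$. Define
\[
\|A\|_t^2=\sum_x\E_z\,|\bra{z}A\ket{z\oplus x}|^2 .
\]
In the term $x$, the bits $z_j$ are independent, uniform if $x_j=1$, and satisfy $\E(-1)^{z_j}=\mu_t$ if $x_j=0$. Conjugation by a diagonal unitary multiplies entries by phases, so it preserves the norm of each block. A Pauli string lies in one block and has norm one.

For $t\ge1$, the tensor products of $I,X,Y$ and $\zeta_t=(Z-\mu_t)/s_t$ form an orthonormal basis. The \emph{activity} of a basis element is its number of factors $Y$ and $\zeta_t$. Each block has at most $(n+1)^w$ elements of activity at most $w$. At $t=0$ we discard null vectors, and the block $0$ becomes the scalar $\bra{0^n}A\ket{0^n}$. We omit the subscript $t$ when it is clear.

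With $D_0=I$, let
\[
T_tA=D_{t-1}^\dagger R_t^\dagger AR_tD_{t-1},\qquad \varphi_t(A)=\bra{0^n}(T_1\cdots T_tA)\ket{0^n},
\]
so that $f=\varphi_L(O)$. We regard $T_t$ as a map from the norm at time $t$ to the norm at time $t-1$. Write $\mu=\mu_{t-1}$, $s=s_{t-1}$ and $s'=s_t$. On one qubit the rotation fixes $I$ and $X$, and acts by
\begin{equation}\label{eq:site}
\begin{aligned}
Y&\mapsto\cos\gamma\;Y-\sin\gamma\,(Z-\mu)-\{\mu\sin\gamma\;I\},\\
Z-\mu_t&\mapsto\cos\gamma\,(Z-\mu)+\sin\gamma\;Y+\{\mu(\cos\gamma-a)\,I\}.
\end{aligned}
\end{equation}
The braces only mark terms for later use.

The four images are orthogonal in expectation, because each cross term is either odd in $\gamma$ or a multiple of $\cos\gamma-a$. This stays true if we rescale the terms of \eqref{eq:site} by constants or reweight the blocks. Since the angles are independent, second-moment operators of a layer factorise over the qubits. Mean-square bounds for a layer can therefore be checked on the four one-qubit basis elements. In particular, $(1-p)s^2+p+h^2\mu^2/2=s'^2$ gives, for fixed $A$,
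\begin{equation}\label{eq:iso}
\E\|T_tA\|_{t-1}^2=\|A\|_t^2 .
\end{equation}

\subsection{Few Blocks Matter}

\begin{lemma}\label{le:few}
For $1\le t\le L$ and $0<\eta<1/2$ there is a set $\cY_t$ of blocks, independent of the angles, with $\log|\cY_t|=O(\log n\,\log(n/\eta)\log(nL))$, such that every fixed $A$ satisfies
\[
\E|\varphi_t(A)|^2\le\eta^2\|A\|_t^2+\sum_{y\in\cY_t}\|A^y\|_t^2 .
\]
\end{lemma}

\begin{proof}
Negating all angles on qubit $j$ conjugates the circuit by $Z_j$, and so multiplies $\varphi_t(A^x)$ by $(-1)^{x_j}$. Hence $\E|\varphi_t(A)|^2=\sum_x\E|\varphi_t(A^x)|^2$. By \eqref{eq:iso}, each term is at most $\|A^x\|^2$. We must gain a factor $\eta^2$ for all but a few $x$, and do so by expanding in the number of braced terms.

Set
\[
t_1=\Big\lceil\frac{2\ln n}h\Big\rceil,\qquad \beta=\frac1{5(1+2\ln n)},\qquad \theta_u=1-\beta h\min(u,t_1),\qquad\kappa_u=1-\theta_u\mu_u^2 .
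\]
Then $4/5\le\theta_u\le1$ and $s_u^2\le\kappa_u\le1$, and $\kappa_u$ increases from $\kappa_0=0$. We use the smaller norms $\|A\|_{u,*}^2=\sum_x\kappa_u^{|x|}\|A^x\|_u^2$, with $0^0=1$. Entanglers preserve them, and $\|A\|_{0,*}=|\bra{0^n}A\ket{0^n}|$. Below, primed quantities refer to time $u$ and unprimed ones to time $u-1$.

\emph{Terms with many braces.} In layers $u\le t_1$, multiply the braced terms by a complex number $\omega$ with $|\omega|^2=1+\beta/2$. The mean-square $*$-norms of the images of $Y$ and $Z-\mu_u$ become
\begin{align*}
(1-p)\kappa+ps^2+|\omega|^2p\mu^2&=1-(1-p)\theta\mu^2+\beta p\mu^2/2\le\kappa',\\
(1-p)s^2+p\kappa+|\omega|^2h^2\mu^2/2&=s'^2-p\theta\mu^2+\beta h^2\mu^2/4\le s'^2 .
\end{align*}
The first inequality uses $(1-p)\theta-(1-h)\theta'\ge(1-h)\beta h\ge\beta p/2$. In later layers we keep $\omega=1$, and both inequalities hold with the $\beta$ terms absent. Since also $\kappa\le\kappa'$, every modified layer is a mean-square contraction.

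Write the modified functional as $\sum_k\omega^k\varphi^{(k)}$. Averaging over the phase of $\omega$ gives $\sum_k(1+\beta/2)^k\,\E|\varphi^{(k)}(A)|^2\le\|A\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\E\Big|\sum_{k>k_0}\varphi^{(k)}(A)\Big|^2\le\frac2\beta\Big(1+\frac\beta2\Big)^{-k_0}\|A\|^2\le\frac{\eta^2}4\|A\|^2
\end{equation}
for some $k_0=O(\log n\,\log(n/\eta))$.

\emph{Terms with few braces.} We bound these in the dual norm. If a random map $M$ is independent of a random functional $\varphi$, then $\E\|\varphi\circ M\|^2\le\|\E MM^\dagger\|\,\E\|\varphi\|^2$. Split the one-qubit map as $C+B$, where $B$ consists of the braced terms. In $*$-orthonormal bases, $\E CC^\dagger$ is diagonal with entries
\[
1,\qquad\frac\kappa{\kappa'},\qquad(1-p)\frac\kappa{\kappa'}+p\frac\kappa{s'^2},\qquad p\frac{s^2}{\kappa'}+(1-p)\frac{s^2}{s'^2}.
\]
All four are at most one. Only the third needs an argument, and for it the claim is equivalent to
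\[
p\,(\kappa-s'^2)\,\kappa'/s'^2\le(1-p)(\kappa'-\kappa).
\]
This follows from $\kappa-s'^2\le(1-\theta)\mu^2\le\mu^2/5$, from $\kappa'\le2s'^2$ by \eqref{eq:s}, and from $\kappa'-\kappa\ge\theta h\mu^2\ge4h\mu^2/5$.

Next, $\|\E BB^\dagger\|=p\mu^2/\kappa'+h^2\mu^2/(2s'^2)\le h\mu^2/s'^2\le1$. The matrix $\E CB^\dagger$ has only a $(\zeta,I)$ entry, equal to $ps\mu/\kappa'+h^2s\mu/(2s'^2)\le h\mu/s'^2$. For $u>t_1$ we have $\mu\le1/n\le1/2$, so $\|\E(C+B)(C+B)^\dagger\|\le1+2h\mu$. All these late layers together contribute a factor of at most
\[
\exp\Big(2nh\sum_{u\ge t_1}\mu_u\Big)\le\exp\Big(\frac{2h}{1-a}\Big)\le e^4 .
\]

The functional $\sum_{k\le k_0}\varphi^{(k)}$ is a sum over at most $(nL+1)^{k_0}$ placements of $B$ in the early layers. Its mean squared dual $*$-norm is therefore at most $e^4(nL+1)^{2k_0}$. The same bound holds in the dual of the larger norm $\|\cdot\|_t$, where the squared norm is a sum over blocks. Let $\cY_t$ contain the blocks whose mean contribution exceeds $\eta^2/4$. There are at most $4e^4(nL+1)^{2k_0}/\eta^2$ of them. For any other block, \eqref{eq:tail} and the triangle inequality give $\E|\varphi_t(A^x)|^2\le\eta^2\|A^x\|^2$.
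\end{proof}

\subsection{Short Windows}

Let $t_0=\lfloor1/(24h)\rfloor$ and $\Delta=\lfloor1/(600h)\rfloor$. For times $t<t'\le L$ and a block $y$, call $(t,t',y)$ a \emph{window} if
\[
t\ge t_0\ \text{ and }\ t'\le t+2\Delta,\qquad\text{or}\qquad t=0,\ y=0\ \text{ and }\ t'\le t_0+2\Delta .
\]
Consider
\begin{equation}\label{eq:V}
V=T_{t+1}Q_{t+1}\,T_{t+2}Q_{t+2}\cdots T_{t'}Q_{t'},
\end{equation}
where $Q_u$ projects onto the span of some basis elements at time $u$. We allow $Q_u$ to depend on independent coins and on the angles of layers later than $u$.

\begin{lemma}\label{le:window}
For a window $(t,t',y)$ and fixed $A$, the following hold.
\begin{enumerate}
\item[(a)] $\E\|(VA)^y\|^2\le\sum_x4^{-|x\oplus y|}\|A^x\|^2$. This remains true if every sine term in \eqref{eq:site} is multiplied by $\sqrt2$.
\item[(b)] If, at $\Delta$ fixed times, $Q_u$ keeps only elements of activity greater than $w$, then $\E\|(VA)^y\|^2\le e^{-w/4800}\|A\|^2$.
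\end{enumerate}
\end{lemma}

\begin{proof}
The sine terms are exactly those that flip the block bit $x_j$. In layer $u$, they carry a fraction $\nu$ of the mean-square norm, where $\nu=0$ for $I$ and $X$, $\nu=p$ for $Y$, and $\nu=p/s_u^2$ for $\zeta_u$.

Set $\bar\nu=25h$ for the first kind of window and $\bar\nu=h$ for the second. Every one-qubit element with $x_j\ne y_j$ has $\nu\le\bar\nu$. In the first case this is because $p/s_u^2\le h+1/u\le25h$ by \eqref{eq:s}. In the second case the only such elements are $X$ and $Y$.

At time $u$, weight the squared norm of block $x$ by $\lambda_u^{|x\oplus y|}$, where $\lambda_u=3\bar\nu(u-t)\le1/4$. At time $t$ this selects the block $y$. Even with the factor $\sqrt2$, a one-qubit element with $x_j=y_j$ has an image of weighted mean square at most
\[
1-\nu+2\nu\lambda_{u-1}\le1-\nu/2 .
\]
For an element with $x_j\ne y_j$, the bound is
\[
(1-\nu)\lambda_{u-1}+2\nu\le\lambda_u-\bar\nu\le(1-p/2)\lambda_u .
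\]
So $T_u$ multiplies the weighted squared norm by at most one in expectation, and by at most $(1-p/2)^w$ on operators of activity greater than $w$. The projections cannot increase it. Iterating proves (a). It also proves (b), since $p\Delta/2\ge1/4800$.
\end{proof}

\begin{lemma}\label{le:entry}
Let $(t,t',y)$ be a window, and let each $Q_u$ project onto a given fixed set of blocks. Let $e$ be a basis element at time $t$ in block $y$ of activity at most $w$, with $e=I$ if $t=0$. Let $e'$ be a Pauli string or, if $t'\ge t_0$, a basis element of activity at most $w$. Then $\langle e,Ve'\rangle_t$ can be estimated with root-mean-square error $\eta<1/2$ using $2^{O(w)}(nL)^{O(\log(1/\eta))}$ operations, queries and set lookups.
\end{lemma}

\begin{proof}
Split each rotation into its even and odd parts in $\gamma$:
\[
R_X^\dagger AR_X=\Big[\cos^2\tfrac\gamma2\,A+\sin^2\tfrac\gamma2\,XAX\Big]+\Big[\tfrac i2\sin\gamma\,(XA-AX)\Big].
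\]
This gives $\langle e,Ve'\rangle=\sum_Jv_J$, where $J$ is the set of rotations at which the odd part is taken. The term $v_J$ is odd in the angles in $J$ and even in the others, so these terms are orthogonal. Lemma \ref{le:window}(a) gives $\sum_J2^{|J|}\E|v_J|^2\le1$. Dropping all $J$ with $|J|>q=\lceil2\log_2(2/\eta)\rceil$ therefore costs at most $\eta/2$. At most $(nL+1)^q$ terms remain.

Given $J$, the block is determined at every time. The projections either annihilate the term or do nothing, and we can check which. In the latter case, the inner product is an average over $z$ of an entry of $\bar e$ times an entry of the evolved operator.

Each bracket above writes an output entry as a combination of two input entries, with absolute coefficients summing to at most one. An entangler multiplies an entry by a phase found with two queries. We thus sample $z$ and follow one random entry through the window, choosing each branch with probability $\cos^2\frac\gamma2$, $\sin^2\frac\gamma2$ or $\frac12$ as appropriate. This gives an unbiased estimator of $v_J$.

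Its modulus is at most the product of the largest entries of $e$ and $e'$. That product is $2^{O(w)}$, since $s_{t_0}$ is bounded below by an absolute constant, by \eqref{eq:s}. Averaging $2^{O(w)}(nL+1)^{2q}/\eta^2$ samples per term finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:white}}

If $L\le t_0$, Lemma \ref{le:entry} estimates $f$ directly. Assume $L>t_0$. We use the grid of times $\{0\}\cup\{t_0,\dots,L\}$ and write $t^+$ for the successor of $t$ in it. Sums and products over times run over the grid, with time increasing from left to right. Integers $d,M,w$ and a small $\xi>0$ are chosen at the end, with $w$ at least the weight of $O$.

\emph{The renewal equation.} The algorithm will select sets of blocks $\cX_t$, with $\cX_0=\{0\}$. Let $P_t$ project onto them. Let $\Pi$ project onto activity at most $w$, and put $\Pi^\perp=1-\Pi$. Define
\[
S_t=P_tT_{t+1}\cdots T_{t^+},\qquad O_L=O,\qquad O_t=S_tO_{t^+},\qquad g_t=\Pi O_t .
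\]
Note that $g_0$ is a scalar. For $t<t'$, define two maps on the range of $\Pi P_{t'}$:
\[
G_{t,t'}=\Pi\prod_{t\le u<t'}S_u,\qquad K_{t,t'}=\Pi S_t\prod_{t<u<t'}(\Pi^\perp S_u).
\]
Set $G_{t,t}=1$, and let all other entries of $G$ and $K$ be zero. Inserting $\Pi+\Pi^\perp$ at successive times and stopping at the first $\Pi$ gives
\begin{equation}\label{eq:renew}
g_t=\sum_{t'>t}K_{t,t'}g_{t'}\quad(t<L),\qquad G=(1-K)^{-1}.
\end{equation}
The matrices are block triangular, so the second identity also holds on every interval of times.

\emph{The algorithm.} Put $\bar t=\min(\max(t,t_0)+\Delta,L)$. Starting from $\tilde g_L=O$ and moving down the grid, compute
\[
\tilde g_t=\sum_{t<t'\le\bar t}\tilde K_{t,t'}\,\tilde g_{t'} .
\]
To obtain $\tilde K$ at step $t$, estimate every entry of $G$ on the interval $[t,\bar t]$ by Lemma \ref{le:entry}, with fresh coins, and invert the resulting unit triangular matrix.

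Let $\cB_t$ be the set of the $M$ blocks of $\tilde g_t$ of largest norm, or all its nonzero blocks if there are fewer. For $t\ge t_0$, define
\[
\cX_t=\{x:\ x\text{ is within Hamming distance }d\text{ of }\cB_{t'}\text{ for some }t'\ge\bar t\}.
\]
Then $|\cX_t|\le N':=LM(n+1)^d$. The output is the real part of $\tilde g_0$, clipped to $[-1,1]$.

Call a quantity \emph{known at $u$} if it is determined by the angles of layers later than $u$ and the coins of steps $u,\dots,L$. Thus $g_t$ and $\tilde g_t$ are known at $t$, while $\cX_t$ is known at $\bar t$. This delay makes the sets independent of the angles in the interval where they are used.

\emph{Accuracy of the kernels.} Condition on everything known at $\bar t$. All sets on $[t,\bar t]$ are then fixed, and the angles of layers up to $\bar t$ are still independent Gaussians. On this interval $G$ has dimension at most $\mathcal D=(L+1)N'(n+1)^w$. By \eqref{eq:iso}, each entry of $G^{-1}=1-K$ has mean square at most one.

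Estimate the entries of $G$ to accuracy $\eta'=\xi^3/(8\mathcal D^3)$. Markov's inequality for the squared Frobenius norms shows that, with probability at least $1-\xi$,
\[
\|G^{-1}\|\le\mathcal D\sqrt{2/\xi},\qquad\|\tilde G-G\|\le\eta'\mathcal D\sqrt{2/\xi}.
\]
The product of these bounds is at most $1/2$, so $\|\tilde K-K\|\le2\|G^{-1}\|^2\|\tilde G-G\|\le\xi$.

We now analyse an idealised run, which uses the exact $K$ at any step where $\|\tilde K-K\|>\xi$. This does not alter what is known at each time. The idealised run differs from the real one with probability at most $L\xi$.

\emph{Error of the recursion.} Write $\tn A=(\E\|A\|^2)^{1/2}$. If $A$ is known at $t'$, then \eqref{eq:iso} gives $\tn{G_{t,t'}A}\le\tn A$. Likewise $\tn{O_t}\le1$.

Choose $w$ so that $N'e^{-w/4800}\le\xi^2$. If $t'>\bar t$, then $K_{t,t'}$ contains at least $\Delta$ projections $\Pi^\perp$ at times up to $\bar t$. Condition on what is known at $\bar t$, and sum Lemma \ref{le:window}(b) over $y\in\cX_t$. This gives $\tn{K_{t,t'}A}\le\xi\tn A$.

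Hence $\tilde g$ satisfies the first equation of \eqref{eq:renew} up to a residual $\rho_t$ that is known at $t$ and has $\tn{\rho_t}\le L\xi\max_u\tn{\tilde g_u}$. Since $\tilde g-g=G\rho$, we get $\max_t\tn{\tilde g_t-g_t}\le L^2\xi\max_u\tn{\tilde g_u}$. For $L^2\xi\le1/2$ it follows that
\begin{equation}\label{eq:rec}
\tn{\tilde g_t-g_t}\le2L^2\xi,\qquad\tn{\tilde g_t}\le2 .
\end{equation}

\emph{Error from discarded blocks.} Telescoping gives
\[
f-g_0=\sum_{t=t_0}^{L-1}\varphi_t(A_t),\qquad A_t=(1-P_t)T_{t+1}O_{t+1}.
\]
The operator $A_t$ is known at $t$, so it is independent of $\varphi_t$. With $N=\max_t|\cY_t|$, Lemma \ref{le:few} gives
\begin{equation}\label{eq:disc}
\tn{\varphi_t(A_t)}\le\eta+\sqrt N\,\max_y\tn{A_t^y}.
\end{equation}

Fix $t$ and $y$. Iterating $O_u=g_u+\Pi^\perp S_uO_{u+1}$ gives
\[
O_{\bar t}=\sum_{t'=\bar t}^{\min(\bar t+\Delta-1,L)}\Big(\prod_{\bar t\le u<t'}\Pi^\perp S_u\Big)g_{t'}+\Big(\prod_{\bar t\le u<\bar t+\Delta}\Pi^\perp S_u\Big)O_{\bar t+\Delta},
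\]
where the last term is absent if $\bar t+\Delta>L$. This writes $T_{t+1}O_{t+1}$ as a sum of maps \eqref{eq:V}, over at most $2\Delta$ layers, applied to the $g_{t'}$ and to $O_{\bar t+\Delta}$. By Lemma \ref{le:window}(b), the last term contributes at most $\xi$ to $\tn{A_t^y}$.

Now take the term with $g_{t'}$. The block $A_t^y$ vanishes unless $y\notin\cX_t$, and in that case $y$ is at distance more than $d$ from $\cB_{t'}$. The latter event is known at $t'$. Applying Lemma \ref{le:window}(a) on this event bounds the squared contribution by
\[
4^{-d}+(n+1)^d\,\E\max_{x\notin\cB_{t'}}\|g_{t'}^x\|^2 .
\]
For $x\notin\cB_{t'}$ we have $\|g_{t'}^x\|\le\|\tilde g_{t'}\|/\sqrt M+\|\tilde g_{t'}-g_{t'}\|$. Combining this with \eqref{eq:rec} and \eqref{eq:disc} yields
\[
\tn{f-\tilde g_0}\le2L^2\xi+L\eta+L\sqrt N\Big(\xi+L\Big[2^{-d}+(n+1)^{d/2}\Big(\frac2{\sqrt M}+2L^2\xi\Big)\Big]\Big).
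\]

\emph{Choice of parameters.} Take $\eta=\varepsilon/(4L)$, so that $N=e^{O(\Lambda^3)}$. Next take $d=O(\Lambda^3)$, and then $M$ and $1/\xi$ of size $e^{O(\Lambda^4)}$, so that the bound above is at most $\varepsilon/2$ and $4L\xi\le\varepsilon^2/2$. The clipped output of the real run then has mean-square error at most $\varepsilon^2$.

Finally, $w=O(\Lambda^4)$ suffices. Hence $\mathcal D$ and $1/\eta'$ are $e^{O(\Lambda^5)}$, and Lemma \ref{le:entry} gives total time $e^{O(\Lambda^6)}$. \qed

\section{Hardness for Coloured Angles}\label{app:colour}

\subsection{A Detectable Sign}

We have $ZR_X(\gamma)=R_X(-\gamma)Z$ and $Z\ket0=\ket0$. So by placing $Z$ gates between the first $\ell$ layers, we can put qubit $j$ in the state $R_X(\sigma_j\cdot\gamma_j)\ket0$. Here $\gamma_j=(\gamma_{1,j},\dots,\gamma_{\ell,j})$, and $\sigma_j\in\{\pm1\}^\ell$ is any sign vector ending in $+1$. For a finite set $J$ of qubits and any signs, let
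\[
\Phi(\sigma)=\E\prod_{j\in J}\cos(\sigma_j\cdot\gamma_j).
\]

\begin{lemma}\label{le:sign}
For coloured angles there are $\ell$, a set $J$ of one or two qubits, and sign choices $\sigma^0,\sigma^1$ with $\delta:=|\Phi(\sigma^0)-\Phi(\sigma^1)|>0$. The two choices differ by negating the first $\ell^*<\ell$ signs of a single qubit $j^*\in J$, and all their vectors end in $+1$.
\end{lemma}

\begin{proof}
Negations of prefixes generate all sign changes, and negating a whole vector does not change $\Phi$. It is therefore enough to make $\Phi$ nonconstant.

Suppose $c(t,0)\ne0$ for some $t>0$. Take $J=\{0\}$ and $\ell=t+1$. Then $\Phi(\sigma)=\exp(-\sigma^TC\sigma/2)$ for a symmetric matrix $C$ that is not diagonal, so $\Phi$ is not constant.

Otherwise $c(t,j)\neq0$ for some $t$ and some $j\ne0$. Take $J=\{0,j\}$ and $\ell=|t|+3$. The angles on each single qubit are independent, so
\[
\Phi(\sigma_0,\sigma_j)=e^{-\ell\tau^2}\cosh(\sigma_0^TC\sigma_j),\qquad C_{uv}=c(v-u,j).
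\]
At least three rows of $C$ are nonzero. Each has a nonzero product with at least half of the vectors $\sigma_j$. Hence some $C\sigma_j$ has two nonzero entries. For that choice, $(\sigma_0^TC\sigma_j)^2$ is not constant in $\sigma_0$.
\end{proof}

\subsection{Fourier Sampling}

For a function $\chi$ on $\{0,1\}^m$ of modulus one, write $\chi(b)=\sum_y\hat\chi(y)(-1)^{b\cdot y}$. For a Boolean function $F$, put
\[
q(\chi,F)=\sum_y|\hat\chi(y)|^2(-1)^{F(y)} .
\]

\begin{lemma}\label{le:fourier}
Given the data of Lemma \ref{le:sign} and $0<\varepsilon'<1/2$, there is a circuit \eqref{eq:circuit} with $L=\ell+1$ on $O(m\delta^{-2}\log(m/\varepsilon'))$ qubits, and a qubit $o$ whose $Z$ feature satisfies
\[
\E\big|f-\big(\cos\alpha\cos\alpha'-q(\chi,F)\sin\alpha\sin\alpha'\big)\big|\le\varepsilon',\qquad\alpha=\sum_{t\le\ell}\gamma_{t,o},\quad\alpha'=\gamma_{\ell+1,o}.
\]
The implied constant depends only on $\ell$, $J$ and an upper bound on $\|c\|_1$. Each entangler phase can be computed in polynomial time from at most one value of $\chi$ or $F$.
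\end{lemma}

\begin{proof}
Take $m$ disjoint groups, each made of $k$ disjoint translates of $J$. Place $Z$ gates so that every translate has the signs $\sigma^0$. Let $b_i$ be the parity of the $k$ translates of $j^*$ in group $i$, so that $(-1)^{b_i}$ is the product of their $Z$ operators.

Include the phase $\chi(b_1,\dots,b_m)$ in $D_{\ell^*}$. By the Fourier expansion of $\chi$, the state of the groups after layer $\ell$ is exactly
\[
\sum_y\hat\chi(y)\bigotimes_{i=1}^m\psi_i^{y_i},
\]
where $\psi_i^0$ and $\psi_i^1$ are the product states with signs $\sigma^0$ and $\sigma^1$.

Decode a basis state of a group as follows. Average $\prod_{j\in J}Z_j$ over its $k$ translates, and return the bit $v$ for which $\Phi(\sigma^v)$ is closer. The quantum expectation of this average in $\psi_i^v$ is a function of the angles, with mean $\Phi(\sigma^v)$ and squared Lipschitz constant at most $2\ell/k$. The covariance matrix of the angles has norm at most $\|c\|_1$.

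A function of a standard Gaussian vector with Lipschitz constant $\lambda$ deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2\lambda^2)}$ \cite{blm}. So the expectation is within $\delta/4$ of $\Phi(\sigma^v)$, except with probability $2\exp(-k\delta^2/(64\ell\|c\|_1))$. For fixed angles, the translates give independent outcomes. By Hoeffding's inequality, the average is within $\delta/4$ of its expectation except with probability $2\exp(-k\delta^2/32)$.

Hence, for $k=O(\delta^{-2}\log(m/\eta))$, the following holds with probability at least $1-\eta$ over the angles: every $\psi_i^v$ is decoded as $v$ with probability at least $1-\eta$.

For such angles, replace $\psi_i^v$ by its normalised projection onto the strings decoded as $v$. This moves the map $\ket v\mapsto\psi_i^v$ by at most $2\sqrt\eta$ in operator norm, and makes it an isometry. The total state moves by at most $(1+2\sqrt\eta)^m-1$. After the replacement, the decoded string $y$ has law exactly $|\hat\chi(y)|^2$.

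Finally, let $o$ be an otherwise untouched qubit, and let $D_\ell$ apply $Z_o$ exactly when $F(y)=1$ for the decoded string. The feature is the mixture of $\cos(\alpha'+\alpha)$ and $\cos(\alpha'-\alpha)$ with weights $\Pr[F(y)=0]$ and $\Pr[F(y)=1]$. Taking $\eta$ to be a small multiple of $(\varepsilon'/m)^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:colour}]
The field has a continuous spectral density that is positive on an open set. A nonzero trigonometric polynomial cannot vanish on such a set, so every nontrivial finite combination of angles has positive variance. In particular $(\alpha,\alpha')$ is a nondegenerate Gaussian pair.

Put $f_q=\cos\alpha\cos\alpha'-q\sin\alpha\sin\alpha'$. Each of $f_0,f_1,f_{-1}$ has positive variance, and
\[
\E f_1^2+\E f_{-1}^2-2\E f_0^2=2v_0,\qquad v_0:=\E[\sin^2\alpha\,\sin^2\alpha']>0 .
\]
So $|\E f_{q^*}^2-\E f_0^2|\ge v_0$ for some $q^*\in\{\pm1\}$.

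Suppose that a test $F_0(y)$, with $y$ drawn from $|\hat\chi|^2$, gives the answer to a decision problem with probability $1-o(1)$. Append two variables $b,b'$ with phase $(-1)^{bb'}$, whose Fourier sample supplies a fair coin. Let $F$ return the coin when $F_0=0$, and let $(-1)^F=q^*$ when $F_0=1$. Then $q$ is $o(1)$ or $q^*+o(1)$, according to the answer.

Apply Lemma \ref{le:fourier} with a small constant $\varepsilon'$. The variance of the feature is bounded below by a constant. Its second moments for the two answers lie within $v_0/10$ of $\E f_0^2$ and $\E f_{q^*}^2$, respectively. A sampler of accuracy $\varepsilon=v_0/10$, clipped to $[-1,1]$, has the right second moment up to $2\varepsilon$. A constant number of runs therefore finds the answer with probability $0.9$. It remains to supply hard problems.

(a) We use a variant of Simon's problem \cite{simon}. Let $H\le\mathbb F_2^m$ be a uniformly random subspace of dimension $m/2$. Let $\chi$ take independent random signs on the cosets of $H$. Then $\hat\chi$ is supported on $H^\perp$, and $\E\hat\chi(0)^2=2^{-m/2}$. In a yes instance $F_0$ is the indicator of $H^\perp\setminus\{0\}$, and in a no instance $F_0=0$. For all but an $o(1)$ fraction of $\chi$, the test is correct with probability $1-o(1)$.

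Run a $Q$-query algorithm with a uniformly random sign function and with $F_0=0$, and draw $H$ independently. This run can be coupled to either kind of instance so that they agree, unless two distinct queries to $\chi$ differ by an element of $H$ or a query to $F_0$ lies in $H^\perp\setminus\{0\}$. A fixed nonzero vector lies in $H$ with probability at most $2^{-m/2}$, and likewise for $H^\perp$. The coupling thus fails with probability $O(Q^22^{-m/2})$, which forces $Q=\Omega(2^{m/4})$. On $n$ qubits we can take $m=\Omega(n\delta^2/\log n)$.

(b) Kitaev's order-finding algorithm \cite{kitaev} has the following form. It prepares a uniform superposition over strings $z$ and applies the phase $i^{z_j}$ for certain $j$. It writes a polynomial-time modular power $g(z)$ into a second register. It then measures $z$ in the Hadamard basis and post-processes the result in classical polynomial time. The second register can equally be produced from a uniform superposition over $v$, by applying the phase $(-1)^{g(z)\cdot v}$ and then Hadamard gates. The quantum part is thus a Fourier sample of a polynomial-time function with values in $\{\pm1,\pm i\}$.

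Run polynomially many copies in parallel, with classically chosen random bases. By the reduction of factoring to order finding \cite{shor}, the post-processing finds the factors with probability exponentially close to one. Let $F_0$ be a chosen bit of the smaller factor. Repeating the decision procedure and taking majorities recovers every bit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
For the lower bound we may assume $r\ne0$. Take one qubit and $\ell=2$ in Lemma \ref{le:sign}. Then
\[
\delta=\big|e^{-\tau^2(1-r)}-e^{-\tau^2(1+r)}\big|=\Theta(|r|).
\]
By compactness, $v_0$ is bounded below uniformly for $|r|\le1/4$. The proof of Theorem \ref{th:colour}(a) now gives the claim.

For the upper bound, let $\varrho$ be the density of the angles relative to white angles of variance $\tau^2$. On each qubit the correlation matrix has eigenvalues $1$ and $1\pm\sqrt2\,r$. A Gaussian integral gives $\E_{\rm white}\,\varrho^2=(1-2r^2)^{-n}\le e^{3nr^2}$. Run the algorithm of Theorem \ref{th:white} with accuracy $\varepsilon_0$. Since $|\hat f-f|\le2$, Cauchy--Schwarz gives
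\[
\E|\hat f-f|^2=\E_{\rm white}\big[\varrho\,|\hat f-f|^2\big]\le2\varepsilon_0\,e^{3nr^2/2}.
\]
It suffices to take $\varepsilon_0=\frac12\varepsilon^2e^{-3nr^2/2}$.
\end{proof}

\section{Angles Used Twice}\label{app:twice}

\begin{proof}[Proof of Theorem \ref{th:twice}]
Group the layers in pairs. During a pair, a qubit can idle, since $ZR_X(\gamma)ZR_X(\gamma)=I$. Alternatively it can be rotated by $\pm\Gamma$, where $\Gamma=\gamma+\gamma'\sim\mathcal N(0,2\tau^2)$ and $Z$ gates set the sign. We may thus apply individual rotations $R_X(\pm\Gamma)$, using each $\Gamma$ at most twice. Between them we may apply any phase $(-1)^g$, where $g$ is a polynomial of degree at most three over $\mathbb F_2$. Let $k$ be a large multiple of $s$.

\emph{Classical logic.} Let $g$ be a polynomial of degree at most two in qubits other than a target. Acting on the target,
\[
R_X(\Gamma)\,Z^g\,R_X(-\Gamma)\,Z^g=R_X(2g\Gamma).
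\]
Call this a kick conditioned on $g$. Averaged over a fresh $\Gamma$, it maps diagonal states to diagonal states. It does nothing if $g=0$, and flips the target with probability $\E\sin^2\Gamma>0$ if $g=1$.

To write $g$ into a fresh qubit $v$, repeat the following $k$ times. Kick a fresh ancilla conditioned on $v\oplus g$, and then kick $v$ conditioned on that ancilla. A correct value is never disturbed, and a wrong one is corrected with constant probability in each round. The failure probability is $e^{-\Omega(k)}$.

Qubits that are never rotated again may be regarded as measured in the $Z$ basis. We can therefore evaluate any Boolean circuit on them, gate by gate.

\emph{Logical qubits.} Rotate $k$ fresh qubits into $\psi=\bigotimes_jR_X(\Gamma_j)\ket0$, and encode $\ket+$ as $\psi$ and $\ket-$ as $Z^{\otimes k}\psi$. Their overlap $\prod_j\cos\Gamma_j$ has mean square $e^{-\Omega(k)}$. So, except with probability $e^{-\Omega(k)}$, the encoding is within $e^{-\Omega(k)}$ of an isometry.

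The logical bit is the parity of the group. Hence logical $Z$, CZ and CCZ gates are exactly phases of degree at most three.

Applying $\bigotimes_jR_X(-\Gamma_j)$ sends $\psi$ to $\ket{0^k}$. It sends $Z^{\otimes k}\psi$ to a state whose overlap with $\ket{0^k}$ is $\prod_j\cos\Gamma_j$. The OR of the $k$ qubits is therefore the outcome of a destructive logical $X$ measurement, up to error $e^{-\Omega(k)}$. We write it into a physical qubit as above.

\emph{Hadamard gates.} Apply a logical CZ between a logical qubit and a fresh $\ket+$, and measure the first in the $X$ basis. With outcome $v$, this teleports the state and applies $X^vH$ \cite{zlc}. We account for $X^v$ by using the new parity plus $v$ as the logical bit. This preserves the degree of all phases and does not affect later $X$ measurements.

Inputs are prepared as $\ket0=H\ket+$. The output is read with a Hadamard gate and an $X$ measurement, and the feature is $Z$ on the qubit holding that outcome. There are $\poly(s,k)$ steps, each with mean error $e^{-\Omega(k)}$ over the angles. The total mean error is at most $2^{-s}$ for a suitable $k=O(s)$.
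\end{proof}

\end{document}
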